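# Partitioning a Graph into Demand Matchings

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shepherd and Vetta asked how many demand matchings are needed to partition the edges of a graph whose nodes have arbitrary capacities. We assume that each edge is feasible on its own. If the total demand at each node is at most $\Delta\ge1$ times its capacity, we show that the worst case is exactly $\lceil\Delta\rceil+\lceil2\Delta\rceil-2$. This number suffices in every loopless multigraph, and it is needed even in simple bipartite graphs of arbitrarily large girth. If the demands at each node fit into $m$ bins of that node's capacity, then a simple bipartite graph may need $2m-1$ demand matchings, and $(2+o(1))m$ suffice in every simple graph. We also show that the minimum is NP-hard to approximate within any constant factor below 2, even asymptotically and in simple bipartite graphs. For simple graphs we give a matching asymptotic $(2+\epsilon)$-approximation algorithm. In contrast, simple graphs with equal capacities are known to admit an asymptotic approximation scheme.

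## 1 Introduction

A packing problem has two natural optimisation forms. One may look for a single feasible set of large profit, or one may try to cover the ground set with few feasible sets. Linear programming duality ties the first form to the fractional version of the second. It is therefore tempting to expect the integrality gap of a packing problem to predict the number of sets needed in a partition. We study this expectation for demand matchings, and find that it fails in simple bipartite graphs.

Shepherd and Vetta [17] introduced demand matchings and studied the maximisation form. The integrality gap of their linear program is now known to be 3 in general graphs, by work of Parekh [15]. For simple bipartite graphs, Singh and Wu [18] placed it between 2.699 and 2.709. Goemans and Pan [11] have recently obtained better approximation guarantees from a stronger relaxation.

The partitioning form has been studied mainly for equal node capacities, where it models routing in Clos networks. Chung and Ross [5] conjectured that $2m-1$ colours suffice in a bipartite multigraph if the edges at each node fit into $m$ bins. After a long line of work, including [6, 8, 13], Gajjala and Khan [10] proved this asymptotically. Let $\Delta$ denote the largest ratio of total demand to capacity at a node. For equal capacities, they show that the following numbers of colours suffice:

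- $(1+o(1))m$ in simple graphs;
- $(2+o(1))\Delta$, and also $(1.62+o(1))m$, in bipartite multigraphs;
- $3\lceil\Delta\rceil$, and also $(1.999+o(1))m$, in general multigraphs.

Thus simplicity and bipartiteness both help, as they do in ordinary edge colouring.

Shepherd and Vetta [17, Section 1] observed that their bipartite integrality gap of 2.5 does not give a lower bound for the Clos network problem, since their examples do not meet its assumptions. They asked what happens when the colour classes are general demand matchings. That question is the subject of this paper.

### 1.1 The Demand Colouring Problem

An *instance* consists of a loopless multigraph $G=(V,E)$, a positive integer capacity $b_v$ for each node, and a positive integer demand $d_e$ for each edge. Let $\delta(v)$ be the set of edges at $v$. The *size* of $e\in\delta(v)$ at $v$ is $s_v(e)=d_e/b_v$. We assume throughout that all sizes are at most 1. A *demand matching* is a set of edges whose total size at every node is at most 1. A *colouring* is a partition of $E$ into demand matchings, and $\chi(G)$ is the least number of colours in a colouring. The *load* of a colour at $v$ is the total size at $v$ of the edges of that colour.

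There are three natural lower bounds on $\chi(G)$.

(i) The *fractional degree* is $\max_v\sum_{e\in\delta(v)}s_v(e)$.

(ii) The *bin number* $\beta(G)$ is the least $m$ such that, at every node, the sizes of the incident edges can be packed into $m$ unit bins.

(iii) The *fractional colouring number* $\chi^*(G)$ is the least total weight that can be placed on demand matchings so that each edge is covered with weight at least 1.

### 1.2 An Overview of the Paper

In Section 2 we encode hypergraph colouring as demand colouring, and deduce that $\chi$ is NP-hard to approximate within $2-\epsilon$. In Section 3 the same encoding gives simple bipartite instances that need $\lceil\Delta\rceil+\lceil2\Delta\rceil-2$ colours, and others that need $2\beta-1$ colours. We then show that the first number suffices in all multigraphs. So, relative to the fractional degree, the constant in the question of Shepherd and Vetta is 3. Simplicity, bipartiteness and large girth do not save even one colour.

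In Section 4 we colour every simple graph with $(2+\epsilon)\beta+O_\epsilon(1)$ colours in polynomial time. For simple graphs, therefore, the constant relative to the bin number is 2. Unless $P=NP$, so is the threshold for asymptotic approximation. For multigraphs we do not determine these last two constants; Section 5 shows that both are at most $8/3$.

## 2 Hardness Results

All of our lower bounds use one construction. Let $\mathcal H$ be an $r$-uniform hypergraph with $r\ge2$ and maximum degree $D\ge1$. Let $a,W$ be positive integers, and put $U=DW^2$. The instance $G(\mathcal H,a,W)$ is built as follows.

- Each vertex of $\mathcal H$ becomes a *hub* of capacity $U$. The hub is joined to $a$ new leaves, each of capacity $U$, by *pendant edges* of demand $U$.
- Each hyperedge becomes a *test node* of capacity $2W-1$. The test node is joined to the $r$ hubs of its hyperedge by *links* of demand $W$.

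This graph is simple and bipartite, with the hubs forming one side. The links at a hub have total demand at most $DW\le U$. Hence a set of edges is a demand matching exactly when it has at most one link at each test node, and each of its pendant edges is its only edge at that hub.

The use of one large pendant edge to exclude many small edges comes from the hardness proof in [17]. The pigeonhole argument in part (i) below is in the tradition of Tutte's triangle-free graphs of large chromatic number. Arguments of this kind were used for star arboricity by Alon, McDiarmid and Reed [2] and by Amini, Havet, Huc and Thomassé [3].

A hypergraph is *$\kappa$-colourable* if its vertices can be split into $\kappa$ classes, none of which contains a hyperedge.

**Lemma 1.** *Let $G=G(\mathcal H,a,W)$.*

*(i) If $\mathcal H$ is not $2^{a+r}$-colourable, then $\chi(G)\ge a+r$.*

*(ii) Suppose that the vertices of $\mathcal H$ can be split into $k$ classes, each meeting every hyperedge in at most $t$ vertices. If $a=(k-1)t$, then $\chi(G)\le kt$.*

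*Proof.* For (i), suppose that $G$ has a colouring from a palette of $a+r-1$ colours. The pendant edges at a hub $v$ have distinct colours. Let $T_v$ be the set of the other $r-1$ colours. Every link at $v$ has its colour in $T_v$. There are fewer than $2^{a+r}$ possible sets $T_v$, so all vertices of some hyperedge have the same set. The $r$ links at its test node then use at most $r-1$ colours, a contradiction.

For (ii), take $k$ disjoint palettes of $t$ colours each. At a hub in class $i$, give the pendant edges the $(k-1)t$ colours outside palette $i$, one each. At each test node, give the links to hubs of class $i$ distinct colours from palette $i$. Every colour class is then a demand matching. $\square$

We combine this with the following theorem.

**Theorem 1 (Guruswami and Lee [12]).** *Fix integers $Q,k,\kappa\ge2$. Given a $Qk$-uniform hypergraph, it is NP-hard to distinguish between the following cases.*

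*(a) Its vertices can be split into $k$ classes, each meeting every hyperedge in at least $Q-1$ vertices.*

*(b) It is not $\kappa$-colourable.*

**Theorem 2.** *For every fixed integer $k\ge2$, it is NP-hard to distinguish instances with $\chi\le k^3+k^2-k$ from instances with $\chi\ge2k^3-2k+1$. This holds for simple bipartite graphs in which all demands and capacities lie in $\{1,D\}$, for some $D\le|E|$. Consequently, unless $P=NP$, there are no constants $\epsilon>0$ and $C$ for which a polynomial time algorithm colours all such instances with at most $(2-\epsilon)\chi+C$ colours.*

*Proof.* Put
$$Q=k^2,\qquad r=k^3,\qquad t=k^2+k-1,\qquad a=(k-1)t=k^3-2k+1,$$
and apply Theorem 1 with $\kappa=2^{a+r}$. Given $\mathcal H$, construct $G=G(\mathcal H,a,1)$.

In case (a), each class meets each hyperedge in at most $Qk-(k-1)(Q-1)=t$ vertices. Lemma 1(ii) gives $\chi(G)\le kt=k^3+k^2-k$. In case (b), Lemma 1(i) gives $\chi(G)\ge a+r=2k^3-2k+1$. Finally, for fixed $\epsilon$ and $C$, we have $(2-\epsilon)kt+C<a+r$ once $k$ is large. $\square$

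The reduction has a second interpretation. Direct the pendant edges towards the hubs, and the links towards the test nodes. The demand matchings are then exactly the node-disjoint unions of out-stars. Thus the directed star arboricity of an acyclic digraph is also NP-hard to approximate within $2-\epsilon$.

## 3 The Exact Bound for a Given Fractional Degree

### 3.1 Lower Bounds on the Number of Colours

Erdős and Hajnal [7] proved that, for all $r\ge2$, $\kappa$ and $g$, there is a finite $r$-uniform hypergraph that is not $\kappa$-colourable and whose incidence graph has girth at least $g$.

**Theorem 3.** *Let $g$ be any integer.*

*(i) For every real $\Delta\ge1$, there is a simple bipartite instance of girth at least $g$ and fractional degree at most $\Delta$ with $\chi\ge\lceil\Delta\rceil+\lceil2\Delta\rceil-2$.*

*(ii) For every integer $m\ge2$, there is a simple bipartite instance of girth at least $g$ with $\beta=m$, $\chi^*\le m+O(\log m)$ and $\chi\ge2m-1$.*

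*Proof.* For given $a$ and $r$, take an Erdős–Hajnal hypergraph $\mathcal H$ with $\kappa=2^{a+r}$. Then $G=G(\mathcal H,a,W)$ has girth at least $g$, and $\chi(G)\ge a+r$ by Lemma 1.

In (i), a single edge deals with $\Delta=1$. For $\Delta>1$, let $a=\lceil\Delta\rceil-1$ and $r=\lceil2\Delta\rceil-1$. The total size is 1 at a leaf, at most $a+1/W$ at a hub, and $rW/(2W-1)$ at a test node. Since $a<\Delta$ and $r/2<\Delta$, all three are at most $\Delta$ when $W$ is large.

In (ii), let $a=m-1$ and $r=m$. The links at a hub fit into one bin, so $\beta(G)=m$.

It remains to bound $\chi^*$, for which we use only $a\le r$. Mark each hub independently with probability $p=(\ln r)/r$. Each unmarked hub selects one of its pendant edges uniformly at random. Each test node with a marked neighbour selects, uniformly at random, one link to a marked neighbour. The selected edges form a demand matching. A pendant edge is selected with probability $(1-p)/a\ge(1-p)/r$. By symmetry, a link is selected with probability
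$$\frac{1-(1-p)^r}{r}\ \ge\ \frac{1-1/r}{r}.$$
Scaling this distribution gives $\chi^*(G)\le r+O(\log r)$. $\square$

The last calculation applies to the instances in (i) as well. They have fractional colourings of weight $(2+o(1))\Delta$, although they need $3\Delta-O(1)$ colours. The obstruction is therefore invisible to the maximisation problem.

Part (ii) shows that, with unequal capacities, the number $2m-1$ proposed by Chung and Ross can be required in full. We note that the slightly weaker bound $\chi\ge2m-2$, without the other properties, can also be extracted from [3]. One takes their acyclic digraphs of maximum in-degree $m-1$ and directed star arboricity $2m-2$. Capacities are chosen to decrease rapidly along a topological order, and the demand of each arc is the capacity of its head.

### 3.2 A Matching Upper Bound

Shannon's theorem [16] states that a loopless multigraph of maximum degree at most $r$ has a proper edge colouring with $\lfloor3r/2\rfloor$ colours. Such a colouring can be found in polynomial time. We apply it to a subgraph of large edges, and insert the other edges greedily. This scheme appears in Feige and Singh [8], and Gajjala and Khan [10] use it for their bound of $3\lceil\Delta\rceil$ with equal capacities. The version below allows arbitrary capacities and gives the exact value.

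**Theorem 4.** *Let $\Delta\ge1$. Every multigraph instance of fractional degree at most $\Delta$ can be coloured in polynomial time with $\lceil\Delta\rceil+\lceil2\Delta\rceil-2$ colours.*

*Proof.* Let $a=\lceil\Delta\rceil-1$ and $r=\lceil2\Delta\rceil-1$. Then $r\in\{2a,2a+1\}$, so $a+r=\lfloor3r/2\rfloor$. Also $a\le r-1$.

Fix an ordering of $E$ by non-increasing demand. An edge is *leading at $v$* if it is among the first $r$ edges of $\delta(v)$. The edges that are leading at both ends form a multigraph of maximum degree at most $r$. Colour these properly with $a+r$ colours.

We insert the other edges in order. We maintain that each colour class is a demand matching, and that the coloured leading edges at each node have distinct colours. Let $e$ be the next edge, and let $v$ be one of its ends.

Suppose first that $e$ is leading at $v$. Any edge of $\delta(v)$ that is not leading at $v$ comes after $e$ and is still uncoloured. So at most $r-1$ colours are present at $v$, and we forbid all of them.

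Suppose next that $e$ is not leading at $v$, and put $s=s_v(e)$. The $r$ leading edges at $v$ already have distinct colours, and each has size at least $s$. Thus $(r+1)s\le\Delta$, which gives $s\le\frac12$. We forbid the colours whose load at $v$ exceeds $1-s$, and claim that there are at most $a$ of them. If not, choose $a+1$ of them. At least $r-a-1$ other colours have load at least $s$. Counting $e$ too, the total size at $v$ is strictly greater than
$$(a+1)(1-s)+(r-a)s=(a+1)(1-2s)+(r+1)s\ \ge\ \Delta(1-2s)+2\Delta s=\Delta,$$
a contradiction.

The edge $e$ is not leading at both ends. Hence at most $a+\max(a,r-1)=a+r-1$ colours are forbidden, and any remaining colour may be given to $e$. $\square$

In particular, for an integer $\Delta$ the worst case is exactly $3\Delta-2$, both for all multigraphs and for simple bipartite graphs.

## 4 An Algorithm for Simple Graphs

We now show that the factor 2 in Theorem 2 and in Theorem 3(ii) is best possible for simple graphs.

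**Theorem 5.** *For every $\epsilon>0$ there are a constant $C$ and a deterministic polynomial time algorithm that colours every instance on a simple graph with at most $(2+\epsilon)\beta+C$ colours.*

The examples of Section 3 show the difficulty. A node of large capacity may close half of the palette to its small edges. Those edges can be large at their other ends, where they must still be packed almost optimally. Moreover, many neighbours may close the same half. Our approach is to let each node choose which colours represent which of its bins *after* its larger neighbours have made their choices. The choice is made from a family of nearly independent labellings. This independence later allows us to colour the edges that are large at both ends.

We may assume that $1/\epsilon$ is an integer and that $\epsilon\le1/100$. The algorithm of Fernandez de la Vega and Lueker [9] finds, in polynomial time, a bin packing with at most $1+\epsilon$ times the optimal number of bins, plus a constant. So we can pack the edges at each node into $m\le(1+\epsilon)\beta+O(1)$ bins. By adding empty bins, we may assume that $m$ exceeds any given constant. We will use at most $(2+18\epsilon)m$ colours, which proves the theorem after rescaling $\epsilon$. In this section, constants may depend on $\epsilon$, and $o(1)$ refers to $m\to\infty$, uniformly over all instances.

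Order the nodes by non-increasing capacity. The earlier end of an edge is its *upper* end, and the later end is its *lower* end. An edge $e$ is *large at $v$* if $s_v(e)>\epsilon$, and *small at $v$* otherwise. It is *heavy* if it is large at both ends, *light* if it is small at both ends, and *mixed* otherwise. A mixed edge is large at its lower end. At most $m/\epsilon$ edges are large at any node.

### 4.1 Grouping the Large Edges

We first describe the packing at each node using a bounded number of labels. This is an application of linear grouping [9]; a related compression is used in [10]. Let $P=(2\epsilon^{-2}+1)^{1/\epsilon}$, let $K$ be the least power of two with $K\ge P/\epsilon$, and put
$$h=\lceil(1+3\epsilon)m/K\rceil .$$

**Lemma 2.** *Let $v$ be a node, and let $S$ be the total size at $v$ of the edges that are large at $v$. In polynomial time, these edges can be partitioned into groups, and each group $g$ given a label $\ell(g)\in\{1,\dots,K\}$ and a width $w(g)$, so that the following hold.*

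*(i) Each group $g$ has at most $h$ edges. They are all heavy or all mixed, and each has size at most $w(g)$ at $v$.*

*(ii) The groups with any one label have total width at most 1.*

*(iii) $h\sum_gw(g)\le S+3\epsilon m$.*

*Proof.* List the large edges by non-increasing size. Cut the list into runs of $t=\lceil\epsilon m\rceil$ edges, the last possibly shorter. There are at most $\epsilon^{-2}$ runs. Round each size up to the largest size in its run.

Put each edge of the first run into a new bin. Put every other edge in the place that the given packing assigns to the edge $t$ positions earlier. This packs the rounded edges into $m+t$ bins, and shows that their total rounded size is at most $S+t$.

The *type* of an edge records its run and whether it is heavy or mixed. The *pattern* of a bin is the multiset of the types in it. A bin holds at most $1/\epsilon$ large edges, so there are at most $P$ patterns. Divide the bins of each pattern into *batches* of $h$ bins, allowing one incomplete batch per pattern. The number of batches is at most
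$$\frac{m+t}{h}+P\ \le\ \Big(\frac{1+\epsilon+o(1)}{1+3\epsilon}+\epsilon\Big)K\ \le\ K .$$

Give the batches distinct labels. Within a batch, list the edges of each bin in order of type, and let the $j$th edges of the bins form a group. The group takes the label of its batch, and its width is the common rounded size of its edges. Properties (i) and (ii) follow.

A complete batch contributes exactly its total rounded size to $h\sum_g w(g)$. An incomplete batch contributes at most $h$. Property (iii) follows, since $t+Ph\le t+\epsilon Kh\le3\epsilon m$ for large $m$. $\square$

Each heavy edge now belongs to two groups, one at each end. Each mixed edge belongs to one group, at its lower end.

### 4.2 A Family of Labellings

The following construction is of a standard kind in derandomisation; compare [1]. Let $f$ be the largest power of two with $f\le m^{1/4}$, and let $\mathbb F$ be the field with $f$ elements. Put $Z=\mathbb F^3$ and $N=|Z|\le m^{3/4}$. For large $m$, the number $K$ divides $f$. Fix a map $\pi:\mathbb F\to\{1,\dots,K\}$ that takes each value equally often.

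Each polynomial $p$ over $\mathbb F$ of degree at most 8 defines a *labelling* of $Z$ by
$$\lambda_p(z_1,z_2,z_3)=\pi\big(z_2\,p(z_1)+z_3\big).$$
There are $f^9\ge m^{9/4}/512$ such polynomials. Each labelling uses each label exactly $N/K$ times.

For real functions on $Z$, let $\langle\phi,\psi\rangle$ be the average of $\phi\psi$ over $Z$. For a label $i$, define
$$\phi_{p,i}(z)=\mathbf 1[\lambda_p(z)=i]-1/K .$$
This function has mean zero and absolute value at most 1. Put $\eta=8/f=o(1)$.

**Lemma 3.** *(i) If $p\ne p'$, then $|\langle\phi_{p,i},\phi_{p',j}\rangle|\le\eta$ for all labels $i,j$.*

*(ii) Let $\psi:Z\to[0,1]$, let $i$ be a label, and let $\gamma>0$ satisfy $\gamma^2\ge2\eta$. Then at most $2/\gamma^2$ polynomials $p$ have $\langle\phi_{p,i},\psi\rangle<-\gamma$.*

*Proof.* Fix $z_1$ with $p(z_1)\ne p'(z_1)$. As $(z_2,z_3)$ ranges over $\mathbb F^2$, so does the pair $(z_2p(z_1)+z_3,\ z_2p'(z_1)+z_3)$. The two labels are thus independent and uniform, and this value of $z_1$ contributes zero to the inner product. At most 8 values of $z_1$ remain, which proves (i).

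For (ii) we use the argument of the Johnson bound. Suppose that there are $n$ such polynomials, and let $\Phi$ be the sum of their functions $\phi_{p,i}$. By Cauchy–Schwarz and (i),
$$n^2\gamma^2\le\langle\Phi,\psi\rangle^2\le\langle\Phi,\Phi\rangle\le n+n^2\eta .$$
Hence $n\le2/\gamma^2$. $\square$

### 4.3 Colouring the Mixed and Light Edges

The palette has one *block* of $\lceil(2+17\epsilon)m/N\rceil$ colours for each $z\in Z$. In each block we designate
$$R=\lceil(1+5\epsilon)m/N\rceil$$
colours as *primary*. Since $N=o(m)$, the total number $q$ of colours satisfies
$$(2+17\epsilon)m\le q\le(2+18\epsilon)m .$$

Each node $v$ will choose a polynomial, and we write $\lambda_v$ for the resulting labelling. The edges of a group $g$ at $v$ will receive distinct colours from the blocks $z$ with $\lambda_v(z)=\ell(g)$. Heavy edges will be coloured last, with primary colours only, so we must reserve room for them.

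Once $\lambda_v$ is chosen, define the *charge* at $v$ of a colour $c$ in block $z$ as the sum of two terms:

- the total size at $v$ of the mixed and light edges that currently have colour $c$;
- if $c$ is primary, the total width of the heavy groups at $v$ with label $\lambda_v(z)$.

A colour is *closed* at $v$ if its charge exceeds $1-\epsilon$, and *open* otherwise.

**Lemma 4.** *For any choice of $\lambda_v$ and any partial assignment of colours, at most $(1+8\epsilon)m$ colours are closed at $v$.*

*Proof.* We sum the charges at $v$. A heavy group $g$ contributes $w(g)RN/K$, which is at most $(1+2\epsilon)h\,w(g)$ for large $m$. A mixed group $g$ contributes at most $h\,w(g)$. An edge that is small at $v$ contributes at most its size. The total size of $\delta(v)$ is at most $m$. So, by Lemma 2(iii), the total charge is at most
$$(1+2\epsilon)(1+3\epsilon)m\le(1+6\epsilon)m\le(1-\epsilon)(1+8\epsilon)m .\qquad\square$$

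**Lemma 5.** *In polynomial time one can choose the polynomials, and colour all mixed and light edges, so that*

*(i) every charge is at most 1, and*

*(ii) distinct nodes within distance two in the subgraph of heavy edges have different polynomials.*

*Proof.* We process the nodes in order, maintaining (i) and (ii) for the processed nodes. When $v$ is processed, we choose its polynomial and colour the mixed edges whose lower end is $v$.

Let $e=uv$ be such an edge, and let $i_e$ be the label of its group. The node $u$ has already been processed. Let $A_e$ be the set of colours now open at $u$. By Lemma 4,
$$|A_e|\ge q-(1+8\epsilon)m\ge(1+9\epsilon)m .$$
Let $\psi_e(z)$ be the fraction of the colours of block $z$ that lie in $A_e$. For any polynomial $p$, the number of colours of $A_e$ in blocks with $\lambda_p(z)=i_e$ is
$$|A_e|/K+q\,\langle\phi_{p,i_e},\psi_e\rangle. \tag{1}$$

Put $\gamma=\epsilon/K$. Reject $p$ if $\langle\phi_{p,i_e},\psi_e\rangle<-\gamma$ for one of these edges $e$. There are at most $m/\epsilon$ such edges, so Lemma 3(ii) shows that $O(m)$ polynomials are rejected. Reject also the polynomials of the processed nodes within distance two of $v$ in the heavy subgraph. That subgraph has maximum degree at most $m/\epsilon$, so this removes $O(m^2)$ more. There are at least $m^{9/4}/512$ polynomials, so one survives. Assign it to $v$.

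Since $q\le3m$, the quantity (1) is now at least $(1+6\epsilon)m/K\ge h$ for each $e$. A group has at most $h$ edges. We can therefore greedily give the edges of each mixed group at $v$ distinct colours, where $e$ receives a colour of $A_e$ from a block with $\lambda_v(z)=i_e$.

We check (i). As the graph is simple, each upper end receives one new edge. That edge has size at most $\epsilon$ there, and its colour was open. At $v$, no other edges have yet been coloured. So the charge at $v$ of a colour in block $z$ is at most the total width of the groups with label $\lambda_v(z)$. This is at most 1 by Lemma 2(ii).

After all nodes are processed, colour the light edges one at a time. Since $q>2(1+8\epsilon)m$, Lemma 4 always provides a colour that is open at both ends. Using it preserves (i). $\square$

### 4.4 Colouring the Heavy Edges

Let $e=uv$ be a heavy edge, with groups $g$ at $u$ and $g'$ at $v$. The blocks in which both ends have reserved room for $e$ form the set
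$$Z_e=\{z\in Z:\ \lambda_u(z)=\ell(g),\ \lambda_v(z)=\ell(g')\}.$$

**Lemma 6.** *In polynomial time each heavy edge $e$ can be assigned to a block in $Z_e$, so that no block receives more than $R-1$ edges of any one group.*

*Proof.* We first find a fractional assignment. The ends of a heavy edge have different polynomials, so Lemma 3(i) gives $|Z_e|\ge(K^{-2}-\eta)N$.

Let $g$ be a heavy group at a node $u$. Let $n_g(z)$ count the edges $uv\in g$ whose group at the other end $v$ has label $\lambda_v(z)$. These other ends are distinct, because the graph is simple. By Lemma 5(ii) they have distinct polynomials. Thus $n_g-|g|/K$ is a sum of at most $h$ functions $\phi_{p,i}$ with distinct $p$. By Lemma 3(i), its mean square is at most $h+h^2\eta$.

Call $z$ *crowded* for $g$ if $n_g(z)>(1+\epsilon)h/K$. By Chebyshev's inequality, the fraction of blocks that are crowded for $g$ is at most
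$$\frac{h+h^2\eta}{(\epsilon h/K)^2}=o(1).$$

Obtain $Z'_e$ from $Z_e$ by deleting the blocks that are crowded for either group of $e$. Then $|Z'_e|\ge(1-o(1))N/K^2$. Set $x_{e,z}=1/|Z'_e|$ for $z\in Z'_e$, and $x_{e,z}=0$ otherwise. Then $\sum_zx_{e,z}=1$ for each heavy edge $e$.

If $z$ is crowded for $g$, then no edge of $g$ has $x_{e,z}>0$. Otherwise at most $n_g(z)\le(1+\epsilon)h/K$ of them do. In both cases,
$$\sum_{e\in g}x_{e,z}\ \le\ (1+\epsilon+o(1))\frac{hK}{N}\ =\ (1+4\epsilon+3\epsilon^2+o(1))\frac mN\ \le\ R-5, \tag{2}$$
where the last step uses $m/N\ge m^{1/4}$.

We round $x$ by the method of Beck and Fiala [4]. Suppose that $n>0$ variables lie strictly between 0 and 1, and freeze the others. Impose the equation $\sum_zx_{e,z}=1$ for each edge that has a fractional variable. Such an edge has at least two, so there are at most $n/2$ of these equations. Also require each sum in (2) that has at least five fractional variables to keep its value. Each variable occurs in two of the sums in (2), so this adds at most $2n/5$ equations.

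There are fewer equations than fractional variables. Hence we can move $x$ along a line, preserving the equations, until another variable reaches 0 or 1. Repeating this makes $x$ integral. A sum in (2) can change only after it has at most four fractional variables, so its final value is at most $R-1$. $\square$

*Proof of Theorem 5.* Apply Lemmas 2, 5 and 6. For each block $z$, form a graph whose nodes are the heavy groups. Its edges are the heavy edges assigned to $z$, each joining its two groups. This graph is simple and has maximum degree at most $R-1$. By Vizing's theorem [19] it has a proper edge colouring with $R$ colours, which can be found in polynomial time [14]. Use the primary colours of block $z$ for this colouring.

Consider a node $v$ and a colour $c$ in block $z$. If $c$ is not primary, it has no heavy edges. If $c$ is primary, its heavy edges at $v$ come from distinct groups with label $\lambda_v(z)$. In either case the load of $c$ at $v$ is at most its charge, which is at most 1. So each of the $q\le(2+18\epsilon)m$ colour classes is a demand matching. $\square$

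Since $\beta\le\chi$, Theorems 2, 3 and 5 give the following.

**Corollary 1.** *The largest value of $\chi$ over simple graphs with bin number $m$ is $(2+o(1))m$. Unless $P=NP$, the infimum of the asymptotic approximation ratios achievable in polynomial time on simple graphs is 2. Both statements remain true for simple bipartite graphs.*

## 5 The Bin Number in Multigraphs

Lemma 6 depends on the edges of a group having distinct other ends, so it does not apply to multigraphs. For these we have a weaker bound. It still shows that the bin condition lowers the constant 3 of Theorem 4. The proof is a weighting argument of the kind usual in bin packing.

**Theorem 6.** *Every multigraph instance can be coloured in polynomial time with at most $2\lceil4\beta/3\rceil-1$ colours.*

*Proof.* Take the edges by non-increasing demand, and give each the first colour in which it fits. Let the current edge $e$ have size $s$ at an end $v$. Call a colour *blocked* if its load at $v$ exceeds $1-s$. It suffices to show that fewer than $4\beta/3$ colours are blocked. The total size at $v$ is at most $\beta$, so this is immediate when $s\le\frac14$.

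Let $s>\frac14$, and consider only $e$ and the earlier edges at $v$. All of their sizes $x$ are at least $s$. Define
$$\tau(x)=\begin{cases}1&\text{if }x>1-2s,\\ (x-s)/(1-3s)&\text{if }s\le x\le1-2s,\end{cases}$$
where $0/0$ is read as 0. Give an edge of size $x$ the weight 1 if $x>1-s$, and the weight $(1+\tau(x))/3$ otherwise.

Each blocked colour has weight at least 1. This is clear if it has one edge at $v$, or at least three. If it has two, of sizes $x$ and $y$, then $x+y>1-s$. This implies $\tau(x)+\tau(y)\ge1$, as required.

Each bin has weight at most $4/3$. Indeed, a bin holds at most three of these edges, and an edge of size greater than $1-s$ is alone. Any two other edges have weight at most $4/3$. If a bin holds three, then each has size at most $1-2s$, and their values of $\tau$ sum to at most 1.

The total weight is therefore at most $4\beta/3$. The uncoloured edge $e$ has positive weight, so fewer than $4\beta/3$ colours are blocked. $\square$

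For multigraphs, the best constant relative to $\beta$ thus lies between 2 and $8/3$. We know of no instance with $\chi>2\beta-1$. A proof that none exists would make Theorem 3(ii) exact, and would include the conjecture of Chung and Ross.
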